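\documentclass[11pt,reqno]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{\Large\bf Exact criticality and optimal complexity for difference-of-convex
problems with two unrelated Moreau envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A difference $g-f$ of nonsmooth convex functions is to be minimized, and $g$, $f$ are
accessible through Moreau envelopes with step matrices $A$, $B$. Tang and Zhang studied an
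inertial method for this problem, with approximate stationarity when $A$ is close to $B$.
We give a parallel inertial method that needs no relation between $A$ and $B$. Its cluster
points are exactly critical when $f$ is finite. Given a bound $\Delta$ on the initial gap,
it returns after $2M$ iterations one point that is $(\delta,\eps)$-critical for every pair
$(\delta,\eps)$ with
\[
4\Delta\max\Big\{\frac1{\delta\eps},\ \frac{\|A^{-1}\|^{1/2}}{\delta^{1/2}\eps^{3/2}},\
\frac{\|B\|^{1/2}}{\delta^{3/2}\eps^{1/2}}\Big\}\le M .
\]
In high dimension each of the three terms is optimal up to an absolute constant, even among
randomized methods tuned to a single pair $(\delta,\eps)$.
\end{abstract}

\section{Introduction}
This paper deals with the difference-of-convex (DC) problem
\begin{equation}\label{P}
\inf_{x\in\R^n}\Phi(x)=g(x)-f(x),
\end{equation}
in which both convex components may be nonsmooth. Such problems arise in sparse recovery,
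clustering and image processing. The usual goal is a critical point, that is, a point $x$
with $\partial g(x)\cap\partial f(x)\ne\emptyset$; see Pham Dinh and Le Thi \cite{TA}.

Hiriart-Urruty \cite{HU} regularized \eqref{P} by replacing each component with its Moreau
envelope. When the two envelopes have the same parameter, critical points are preserved.
Themelis, Hermans and Patrinos \cite{THP} and Sun and Sun \cite{SS} used this to obtain
gradient methods with rate $O(N^{-1/2})$. The high-order envelopes of Kabgani, Zamani and
Ahookhosh \cite{KZA} also share one parameter.

Moudafi \cite{Mo} allowed two parameters $\lambda,\mu$. Tang and Zhang \cite{TZ} allowed,
in addition, two metrics $D_1,D_2$ with eigenvalues in $[1/m,m]$, so that each component
can be treated in a metric that suits it. Put
\[
A=\lambda D_1^{-1},\qquad B=\mu D_2^{-1},
\]
and let $\Phi_{\lambda,\mu}=g_A-f_B$ be the difference of the two envelopes
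(Definition~\ref{d:env}). For $\lambda\ge m^2\mu$ they considered the inertial method
\begin{equation}\label{TZalg}
x_{k+1}=x_k-\alpha\nabla\Phi_{\lambda,\mu}\big(x_k+\theta_k(x_k-x_{k-1})\big),
\qquad\alpha>0,\quad\theta_k\ge0 .
\end{equation}
Their main result \cite[Theorems 3.4--3.6]{TZ} asserts that, for suitable
$\alpha,\theta_k$, the iterates are bounded and the steps are square summable. It adds that
a limit, if there is one, is approximately stationary for \eqref{P} when $A$ is close to
$B$. The iteration \eqref{TZalg} cannot give more: it is biased whenever $A\ne B$, and for
every admissible $A\neq B$ it even diverges on some quadratic problem
(Example~\ref{e:div}).

Banert and Bo\c t \cite{BB} had earlier shown that two different scalar steps are
compatible with exact criticality. They alternate proximal steps on a primal-dual function,
and prove convergence for bounded sequences. It remains to determine how many evaluations
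of the two envelopes are needed, and how this number depends on $A$ and $B$.

We answer this under the assumptions of \cite{TZ}. Call $x$ $(\delta,\eps)$-critical if
$g$ and $f$ have subgradients within $\eps$ of a common vector at points within $\delta$ of
$x$. Let $\Delta$ bound the initial gap, and put
\begin{equation}\label{kappa}
S=\frac{\Delta}{\delta\eps},\quad\nu=\frac\delta\eps,\quad
\kappa_g=\max\{1,\sqrt{\nu\|A^{-1}\|}\},\quad
\kappa_f=\max\{1,\sqrt{\|B\|/\nu}\},\quad\kappa=\max\{\kappa_g,\kappa_f\}.
\end{equation}
Our method evaluates the two envelopes once per iteration, in parallel.
\begin{itemize}
\item For \emph{all} $A$ and $B$ its primal iterates are bounded and its steps are square
summable. Cluster points in the interior of $\dom f$ are exactly critical
(Theorem~\ref{t:conv}).
\item A run of $2M$ iterations returns one point that is $(\delta,\eps)$-critical
\emph{simultaneously} for all $(\delta,\eps)$ with $4\kappa S\le M$
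(Theorem~\ref{t:main}). With the same two envelopes, the methods of \cite{THP,SS,BB,TZ}
can need order $\kappa^2S$ iterations (Example~\ref{e:slow}).
\item In high dimension every randomized method needs order $\kappa_gS$ evaluations for $g$
and order $\kappa_fS$ for $f$, even if it knows the other component completely and varies
the metric adaptively (Theorem~\ref{t:low}).
\end{itemize}
So the optimal complexity is $\Theta(\kappa S)$, and closeness of $A$ and $B$ plays no role
in it. Only a small $A$ or a large $B$ is costly. If $\lambda\ge m^2\mu$, then $\kappa=1$
for all ratios $\nu\in[m\mu,\lambda/m]$, however large $m$ is.

Several ingredients are borrowed. The primal-dual function comes from Toland duality
\cite{To} and is used as in \cite{BB}. The inner iteration is G\"uler's accelerated
proximal method \cite{Gu}. Restarting after a prescribed decrease appears in Renegar and
Grimmer \cite{RG}, and updating only the better block in \cite{CHLZ}. For smooth weakly
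convex functions, a square-root dependence on the curvature ratio at a fixed accuracy is
known from nested accelerated schemes \cite{CDHS0,PLDMH}; related lower bounds for gradient
oracles are in \cite{CDHS2,ZG}, and for subgradient oracles in \cite{LP}. Our hard instance
is a nonsmooth relative of the chain in \cite{CDHS2}. It is hidden by a random rotation as
in \cite{WS} and by the radial map of \cite{CDHS1}. To our knowledge, the bound for
arbitrary $A$ and $B$, its validity at one point for all accuracies, and the matching
proximal lower bound are new.

Section~\ref{s:pre} contains the notation and auxiliary facts. Section~\ref{s:main}
presents the algorithm, its analysis and the lower bound. Section~\ref{s:ex} compares with
earlier methods on explicit examples.

\section{Some definitions and lemmas}\label{s:pre}
Let $\mathcal S_{++}$ be the set of symmetric positive definite $n\times n$ matrices. We
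write $\|x\|_C^2=\ip x{Cx}$ for $C\in\mathcal S_{++}$, and $\|C\|$ for the operator norm.
In this section $h$ is a proper, convex, lower semicontinuous function and $h^*$ is its
conjugate.

\begin{definition}\label{d:env}
For $C\in\mathcal S_{++}$, the Moreau envelope of $h$ is
\[
h_C(s)=\min_u\big\{h(u)+\tfrac12\|u-s\|_{C^{-1}}^2\big\},
\]
and $P_h^C(s)$ is the unique minimizer. A \emph{query} $(C,s)$ to $h$ returns $p=P^C_h(s)$
and $h(p)$. This is the same information as $h_C(s)$ and $\nabla h_C(s)$.
\end{definition}
In the notation of \cite{TZ}, $g_A=g_{\lambda,D_1}$ and $f_B=f_{\mu,D_2}$.

\begin{definition}\label{d:crit}
A point $x$ is \emph{$(\delta,\eps)$-critical} if there are $z,p,q\in\R^n$,
$y\in\partial g(p)$ and $v\in\partial f(q)$ with
\[
\|p-x\|\le\delta,\quad\|q-x\|\le\delta,\quad\|y-z\|\le\eps,\quad\|v-z\|\le\eps .
\]
\end{definition}
Up to constants, the case $\delta=\eps$ is the near-criticality of \cite{HQLY}.
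Remark~\ref{r:cert} relates it to the notion used in \cite{SS}.

The next lemma collects standard facts. They follow from the strong convexity of the
proximal problem and from the Fenchel--Young equality.

\begin{lemma}\label{l:prox}
We have $p=P_h^C(s)$ if and only if $y:=C^{-1}(s-p)\in\partial h(p)$. In that case
\begin{gather}
2h(p)+\|p-s\|_{C^{-1}}^2+\|u-p\|_{C^{-1}}^2\le2h(u)+\|u-s\|_{C^{-1}}^2
\quad\text{for all }u,\label{three}\\
y=\nabla h_C(s)=P_{h^*}^{C^{-1}}(C^{-1}s),\qquad h^*(y)=\ip py-h(p).\label{moreau}
\end{gather}
\end{lemma}

From now on $\theta_0=0$ and $\theta_j=(j-1)/(j+2)$ for $j\ge1$. The following estimate is
essentially that of \cite{Gu,BT}. We prove it because we need it for comparison points that
are not minimizers.

\begin{lemma}\label{l:guler}
Let $p_{-1}=p_0\in\dom h$ and $p_{j+1}=P_h^C\big(p_j+\theta_j(p_j-p_{j-1})\big)$. For all
$j\ge1$ and all $u$,
\begin{align}
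\|p_j-p_{j-1}\|_{C^{-1}}^2&\le2\big(h(p_0)-h(p_j)\big),\label{step}\\
\min_{1\le i\le j}h(p_i)&\le h(u)+\frac{2\|u-p_0\|_{C^{-1}}^2}{(j+1)^2}.\label{acc}
\end{align}
\end{lemma}
\begin{proof}
All norms are $\|\cdot\|_{C^{-1}}$. Put $w_i=p_i+\theta_i(p_i-p_{i-1})$. By \eqref{three}
with the test point $p_i$, the quantity $2h(p_i)+\|p_i-p_{i-1}\|^2$ is nonincreasing in
$i$. This gives \eqref{step}.

For \eqref{acc} we may assume that $u\in\dom h$ and that $e_i:=h(p_i)-h(u)>0$ for
$1\le i\le j$. Put $a_i=(i+1)/2$, $b_i=p_{i-1}+a_i(p_i-p_{i-1})$ and
$u'=p_i+(u-p_i)/a_{i+1}$. Then
\[
a_{i+1}(u'-p_{i+1})=u-b_{i+1},\qquad a_{i+1}(u'-w_i)=u-b_i .
\]
Apply \eqref{three} with the test point $u'$, and use the convexity of $h$:
\[
2a_{i+1}^2e_{i+1}+\|u-b_{i+1}\|^2\le2a_{i+1}(a_{i+1}-1)e_i+\|u-b_i\|^2 .
\]
The coefficient $a_{i+1}(a_{i+1}-1)$ vanishes for $i=0$ and is at most $a_i^2$ for $i\ge1$.
Since $b_0=p_0$, induction gives $2a_j^2e_j\le\|u-p_0\|^2$.
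\end{proof}

\begin{lemma}[{\L ojasiewicz inequality; see \cite{BDLS} and \cite[Section 4.3]{ABRS}}]
\label{l:KL}
Let $F$ be proper, lower semicontinuous and semi-algebraic, with limiting subdifferential
$\partial F$, and let $0\in\partial F(w^*)$. There are $c,r>0$ and $\vartheta\in[1/2,1)$
such that $(F(w)-F(w^*))^\vartheta\le c\dist(0,\partial F(w))$ whenever $\|w-w^*\|<r$ and
$0<F(w)-F(w^*)<r$.
\end{lemma}

\section{Main result}\label{s:main}
\subsection{Some properties of the primal-dual function}
We keep the hypotheses of \cite{TZ}, and set $\Phi=+\infty$ outside $\dom g$.

\medskip\noindent{\bf ASSUMPTION}

(A1) $g$ and $f$ are proper, convex and lower semicontinuous, and $\dom g\subset\dom f$.

(A2) $\Phi(x)\ge\phi(\|x\|)+\beta$ for some $\beta\in\R$ and some nondecreasing
$\phi\ge0$ with $\phi(t)\to\infty$ as $t\to\infty$.

(A3) $\lambda,\mu>0$ and $D_1,D_2\in\mathcal S_{++}$. Thus $A,B\in\mathcal S_{++}$ are
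arbitrary.

\medskip\noindent In place of $\Phi_{\lambda,\mu}$ we decrease the function
\[
E(x,z)=g(x)+f^*(z)-\ip xz,
\]
which is convex in each variable.

\begin{lemma}\label{l:E}
Let $(x,z)\in\dom E$ and $C\in\mathcal S_{++}$.

(i) $\inf_vE(\cdot,v)=\Phi$. Hence $E(x,z)\ge\Phi(x)$ and $\inf E=\inf\Phi$.

(ii) $P^C_{E(\cdot,z)}(u)=P_g^C(u+Cz)$ and $P^{C^{-1}}_{E(x,\cdot)}(v)=\nabla f_C(x+Cv)$ for
all $u,v$.

(iii) Suppose that, for some $\rho\ge0$ and all $u,v$,
\begin{equation}\label{test}
E(x,z)-E(u,z)\le\rho+\tfrac12\|u-x\|^2_{C^{-1}},\qquad
E(x,z)-E(x,v)\le\rho+\tfrac12\|v-z\|^2_{C}.
\end{equation}
Then $p=P_g^C(x+Cz)$ and $q=P_f^C(x+Cz)$ satisfy $\|p-x\|_{C^{-1}}^2\le2\rho$ and
$\|q-x\|_{C^{-1}}^2\le2\rho$. If $C=(\delta/\eps)I$ and $2\rho\le\delta\eps$, then $x$ is
$(\delta,\eps)$-critical.
\end{lemma}
\begin{proof}
Part (i) is the identity $f^{**}=f$. Part (ii) follows from Lemma~\ref{l:prox}.

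For (iii), note that $p=P^C_{E(\cdot,z)}(x)$. Using \eqref{three} with the test point $x$,
and then \eqref{test}, we get
\[
\|p-x\|_{C^{-1}}^2\le E(x,z)-E(p,z)\le\rho+\tfrac12\|p-x\|^2_{C^{-1}} .
\]
In the same way $v=P^{C^{-1}}_{E(x,\cdot)}(z)$ satisfies $\|v-z\|_C^2\le2\rho$, and
$v=z+C^{-1}(x-q)\in\partial f(q)$ by (ii). This gives both bounds. Finally
$y=z+C^{-1}(x-p)\in\partial g(p)$. Under the last hypothesis, $z,p,q,y,v$ therefore satisfy
Definition~\ref{d:crit}.
\end{proof}

\subsection{Algorithm and approximation analysis}

\noindent\rule{\textwidth}{0.4pt}

\noindent{\bf Algorithm 1 \ Restarted Parallel Inertial Method}

\smallskip\noindent{\bf Initialization:} Choose $\tau>0$, an integer $M\ge1$, and
$(x_0,z_0)$ with $g(x_0)$ and $f^*(z_0)$ finite and known.

\smallskip\noindent{\bf Iterative Step (cycle $k$):} Put $p_{-1}=p_0=x_k$ and
$v_{-1}=v_0=z_k$. For $j=1,2,\dots$ compute
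\begin{equation}\label{alg}
\begin{cases}
p_j=P_g^A\big(p_{j-1}+\theta_{j-1}(p_{j-1}-p_{j-2})+Az_k\big),\\[2pt]
v_j=\nabla f_B\big(x_k+B[v_{j-1}+\theta_{j-1}(v_{j-1}-v_{j-2})]\big),\\[2pt]
d_j=E(x_k,z_k)-\min_{1\le i\le j}\min\{E(p_i,z_k),E(x_k,v_i)\}.
\end{cases}
\end{equation}

\noindent{\bf Restart Criterion:} End the cycle at the first $j$ with $d_j>j\tau$ or $j=M$.
Let $(x_{k+1},z_{k+1})$ be a pair $(p_i,z_k)$ or $(x_k,v_i)$ that attains the minimum in
$d_j$. The cycle is called \emph{slow} if $d_j\le j\tau$ for all $j\le M$.

\noindent\rule{\textwidth}{0.4pt}

\medskip
An \emph{iteration} is one execution of \eqref{alg}. It makes one query to $g$ with the
matrix $A$ and one to $f$ with the matrix $B$. By \eqref{moreau} these queries supply all
the values of $E$ that are needed, and two queries also supply a starting pair.

Write $E_k=E(x_k,z_k)$ and $\sigma_k=E_k-E_{k+1}$, and let $\Delta>0$ be any number with
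\[
\Delta\ge E_0-\inf\Phi .
\]
If $z_0\in\partial f(x_0)$, the right side is $\Phi(x_0)-\inf\Phi$. A superscript $k$ marks
the inner points of cycle $k$, and $j_k$ is the length of that cycle.

\begin{theorem}\label{t:conv}
Suppose that (A1)--(A3) hold, and let Algorithm 1 run indefinitely.

(i) $\{E_k\}$ is nonincreasing, $\{x_k\}$ is bounded, and
\begin{gather*}
\sum_k\sum_{j=1}^{j_k}\big(\|p^k_j-p^k_{j-1}\|^2_{A^{-1}}+\|v^k_j-v^k_{j-1}\|_B^2\big)
\le4M\Delta,\\
\sum_k\big(\|x_{k+1}-x_k\|^2_{A^{-1}}+\|z_{k+1}-z_k\|_B^2\big)\le2M^2\Delta .
\end{gather*}

(ii) Every cluster point $x^*$ of $\{x_k\}$ is $(\delta,\eps)$-critical for all
$\delta,\eps>0$. If $x^*\in\operatorname{int}\dom f$, then
$\partial g(x^*)\cap\partial f(x^*)\neq\emptyset$ and $\Phi(x^*)=\lim E_k$.

(iii) If $f$ is finite and $g,f$ are semi-algebraic, then $\{(x_k,z_k)\}$ has finite
length, and $x_k$ converges to a critical point.
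\end{theorem}
\begin{proof}
(i) By Lemma~\ref{l:E}(ii), $\{p_j^k\}$ is the sequence of Lemma~\ref{l:guler} for
$h=E(\cdot,z_k)$ and $C=A$. Likewise $\{v_j^k\}$ is that sequence for $h=E(x_k,\cdot)$ and
$C=B^{-1}$. Hence \eqref{step} gives, for $1\le j\le j_k$,
\begin{equation}\label{small}
\begin{aligned}
\|p^k_j-p^k_{j-1}\|^2_{A^{-1}}&\le2\big(E_k-E(p^k_j,z_k)\big)\le2\sigma_k,\\
\|v^k_j-v^k_{j-1}\|^2_B&\le2\big(E_k-E(x_k,v^k_j)\big)\le2\sigma_k .
\end{aligned}
\end{equation}
So $\sigma_k\ge0$, and $\sum\sigma_k\le\Delta$ by Lemma~\ref{l:E}(i). Only one variable
changes at a restart, and $j_k\le M$. Therefore
\begin{equation}\label{outer}
\|x_{k+1}-x_k\|^2_{A^{-1}}+\|z_{k+1}-z_k\|_B^2\le2M^2\sigma_k .
\end{equation}
Summation gives the two estimates. Boundedness follows from
$\phi(\|x_k\|)+\beta\le\Phi(x_k)\le E_k\le E_0$.

(ii) Put $y_k=z_k+A^{-1}(x_k-p_1^k)$ and $q_k=x_k+B(z_k-v_1^k)$. Then
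$y_k\in\partial g(p_1^k)$ and $v_1^k\in\partial f(q_k)$, and by \eqref{small}
\begin{equation}\label{four}
\|p_1^k-x_k\|+\|q_k-x_k\|+\|y_k-z_k\|+\|v_1^k-z_k\|=O(\sqrt{\sigma_k}).
\end{equation}
Since $\sigma_k\to0$, the first claim follows. Moreover,
\begin{equation}\label{value}
E(p_1^k,v_1^k)=E(p_1^k,z_k)+E(x_k,v_1^k)-E_k-\ip{p_1^k-x_k}{v_1^k-z_k}=E_k+O(\sigma_k).
\end{equation}
Let $x_k\to x^*\in\operatorname{int}\dom f$ along a subsequence. As $\partial f$ is bounded
near $x^*$, we may assume that $z_k\to z^*$ along it. Subdifferentials have closed graphs,
so $z^*\in\partial g(x^*)\cap\partial f(x^*)$. Lower semicontinuity and the inequality
$g(p_1^k)\le g(x^*)+\ip{y_k}{p_1^k-x^*}$ give $g(p_1^k)\to g(x^*)$. Also
$f^*(v_1^k)=\ip{q_k}{v_1^k}-f(q_k)\to f^*(z^*)$. By \eqref{value},
$\lim E_k=E(x^*,z^*)=\Phi(x^*)$.

(iii) Put $w_k=(x_k,z_k)$, let $w^*=(x^*,z^*)$ be as in (ii), and put $e_k=E_k-E(w^*)$. If
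some $e_k$ is zero, the sequence is eventually constant by \eqref{outer}. So assume that
all $e_k>0$. The function $E$ is semi-algebraic and $0\in\partial E(w^*)$. The vector
$(y_k-v_1^k,\,q_k-p_1^k)$ belongs to $\partial E(p_1^k,v_1^k)$ and has norm
$O(\sqrt{\sigma_k})$. Lemma~\ref{l:KL} and \eqref{value} give, for large $k$ with
$\|w_k-w^*\|<r/2$,
\[
e_k^\vartheta\le\big(E(p_1^k,v_1^k)-E(w^*)\big)_+^\vartheta+O(\sigma_k^\vartheta)
=O(\sqrt{\sigma_k}).
\]
For such $k$, concavity and \eqref{outer} give a constant $c_1>0$ with
\[
e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\ge(1-\vartheta)\sigma_ke_k^{-\vartheta}
\ge c_1\|w_{k+1}-w_k\| .
\]
Choose a large $k$ with $\|w_k-w^*\|+e_k^{1-\vartheta}/c_1<r/2$. By induction all later
iterates stay within $r/2$ of $w^*$, and their total length is at most
$e_k^{1-\vartheta}/c_1$.
\end{proof}

\begin{remark}
The interior condition in (ii) cannot be dropped. On $[0,\infty)$ take $f(x)=-\sqrt x$ and
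$g(x)=x-\sqrt x$, both equal to $+\infty$ elsewhere. Then (A1) and (A2) hold, but there is
no critical point.
\end{remark}

We come to the main estimate. For $C\in\mathcal S_{++}$ put
\[
\kappa_C=\max\big\{1,\ \lambda_{\max}(A^{-1}C)^{1/2},\ \lambda_{\max}(C^{-1}B)^{1/2}\big\},
\]
where $\lambda_{\max}$ is the largest eigenvalue. For $C=\nu I$ this is the number $\kappa$
in \eqref{kappa}.

\begin{theorem}\label{t:main}
Suppose that (A1)--(A3) hold. Algorithm 1 completes a slow cycle within $\Delta/\tau+M$
iterations. Let $(\bar x,\bar z)$ be the starting pair of the first slow cycle. For every
$C\in\mathcal S_{++}$ with $\min\{2\kappa_C,\Delta/\tau\}\le M$, the point
$s=\bar x+C\bar z$ satisfies
\begin{equation}\label{mainbound}
\|P_g^C(s)-\bar x\|_{C^{-1}}^2\le4\kappa_C\tau,\quad
\|P_f^C(s)-\bar x\|_{C^{-1}}^2\le4\kappa_C\tau,\quad
\|\nabla(g_C-f_C)(s)\|_C^2\le16\kappa_C\tau .
\end{equation}
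In particular, let $\tau=\Delta/M$. Then $\bar x$ is found within $2M$ iterations,
\eqref{mainbound} holds for all $C\in\mathcal S_{++}$, and $\bar x$ is
$(\delta,\eps)$-critical for every pair $(\delta,\eps)$ such that
\begin{equation}\label{curve}
4\kappa S=4\Delta\max\Big\{\frac1{\delta\eps},\
\frac{\|A^{-1}\|^{1/2}}{\delta^{1/2}\eps^{3/2}},\
\frac{\|B\|^{1/2}}{\delta^{3/2}\eps^{1/2}}\Big\}\le M .
\end{equation}
\end{theorem}
\begin{proof}
A cycle that is not slow has $\sigma_k>j_k\tau$. Since $\sum\sigma_k\le\Delta$, such cycles
take at most $\Delta/\tau$ iterations altogether. The first slow cycle takes $M$ more.

Put $j=\lfloor2\kappa_C\rfloor$ and $\bar E=E(\bar x,\bar z)$. We claim that, for all $u$
and $v$,
\begin{equation}\label{allscale}
\bar E-E(u,\bar z)\le j\tau+\frac{2\|u-\bar x\|_{A^{-1}}^2}{(j+1)^2},\qquad
\bar E-E(\bar x,v)\le j\tau+\frac{2\|v-\bar z\|_B^2}{(j+1)^2}.
\end{equation}
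If $j\le M$, this follows from \eqref{acc} and $d_j\le j\tau$. If $j>M$, then
$2\kappa_C>M$, so the hypothesis gives $\Delta\le M\tau<j\tau$. The claim then holds
because both left sides are at most $\Delta$.

By the definition of $\kappa_C$ we have
$\|\cdot\|_{A^{-1}}\le\kappa_C\|\cdot\|_{C^{-1}}$ and
$\|\cdot\|_B\le\kappa_C\|\cdot\|_C$. Since $j\le2\kappa_C<j+1$, \eqref{allscale} implies
\eqref{test} with $\rho=2\kappa_C\tau$. Lemma~\ref{l:E}(iii) gives the first two bounds in
\eqref{mainbound}. The third follows from
$\nabla(g_C-f_C)(s)=C^{-1}(P_f^C(s)-P_g^C(s))$.

If $\tau=\Delta/M$, every $C$ is admissible. For $C=(\delta/\eps)I$, condition
\eqref{curve} reads $2\rho\le\delta\eps$, and Lemma~\ref{l:E}(iii) applies again.
\end{proof}

\begin{remark}\label{r:sep}
If only one pair $(\delta,\eps)$ is wanted, $\Delta$ need not be known: take
$\tau=\delta\eps/(4\kappa)$ and $M=\lceil2\kappa\rceil$.

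The two kinds of query can also be counted separately. In every cycle, run the recursion
for $p_j$ for $\lfloor2\kappa_g\rfloor$ steps and the one for $v_j$ for
$\lfloor2\kappa_f\rfloor$ steps, and restart at the best pair. By \eqref{acc}, the pair
$(x_k,z_k)$ satisfies \eqref{test} with $C=\nu I$ and $\rho=\sigma_k$. Some cycle among the
first $2S+1$ has $\sigma_k\le\delta\eps/2$. So a $(\delta,\eps)$-critical point is found
with at most $2\kappa_g(2S+1)$ queries to $g$ and $2\kappa_f(2S+1)$ queries to $f$.
\end{remark}

\begin{remark}\label{r:cert}
The subgradients in Definition~\ref{d:crit} can be exhibited at an additive cost. Let
$C=\nu I$, $p=P_g^C(s)$, $y=\nabla g_C(s)$ and $w=p+Ay$. Starting from
$w_0=\bar x+A\bar z$, apply the Peaceman--Rachford iteration \cite{LM}
\[
p_i=P_g^A(w_i),\quad y_i=\nabla g_A(w_i),\quad
w_{i+1}=w_i-2A(\nu I+A)^{-1}(p_i+\nu y_i-s).
\]
Then $w_{i+1}-w=(\nu I+A)^{-1}(\nu I-A)[(p_i-p)-A(y_i-y)]$. By monotonicity of
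$\partial g$, the $A^{-1}$-norms of the bracket, of $p_i-p$ and of $A(y_i-y)$ are at most
$\|w_i-w\|_{A^{-1}}$. So the errors decay with ratio $\|(\nu I+A)^{-1}(\nu I-A)\|<1$.
Under \eqref{curve} we have $\|w_0-w\|\le(1+\|A\|/\nu)\delta$. A number of queries
depending only on $A/\nu$ therefore yields $y_i\in\partial g(p_i)$ with
$\|p_i-\bar x\|\le2\delta$ and $\|y_i-\bar z\|\le2\eps$. The same applies to $f$. For
$\delta=\eps$, the point $p_i$ is $3\eps$-stationary in the sense of
\cite[Definition 1]{SS}.
\end{remark}

\subsection{Optimality of the approximation}
A randomized algorithm chooses each query, and finally its output, as a measurable function
of a random seed and the previous answers. It is given the starting pair $(0,0)$ and the
values $g(0)$, $f^*(0)$. The query points may be arbitrary.

\begin{theorem}\label{t:low}
Let $\delta,\eps,\Delta>0$ with $S\ge10^7$. Let $L\ge0$ and $\bar\kappa=\max\{1,\sqrt L\}$.
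Let $V\subset\R^n$ be a subspace of dimension $d\ge(\bar\kappa S)^{12}$, with orthogonal
projector $\Pi$. Consider either of the following settings.

(a) $f=\|\cdot\|^2/(2\nu)$ is known, and each query $(C,s)$ to $g$ satisfies
$\nu C^{-1}\succeq L\Pi$.

(b) $g=\|\cdot\|^2/(2\nu)$ is known, and each query $(C,s)$ to $f$ satisfies
$C\succeq\nu L\Pi$.

\noindent For every randomized algorithm that makes at most $10^{-7}\bar\kappa S$ queries,
the unknown component can be chosen finite, convex and semi-algebraic so that (A1) and (A2)
hold, $E(0,0)-\inf\Phi\le\Delta$, and the output is $(\delta,\eps)$-critical with
probability at most $1/4$.
\end{theorem}

The proof uses a chain of coordinates in which a small subgradient forces every coordinate
to be large. Fix integers $T\ge K\ge4$, and put
\[
\psi(r)=2\min\{(r-1)_+,3K\},\qquad\Psi(r)=\int_0^r\psi .
\]
For $t\in\R^T$ and $0\le i\le T$, with the convention $t_0=3K$, define
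\[
W_i(t)=\sum_{j=1}^i\big[K^2(t_{j-1}-t_j-1)_+-\Psi(t_j)\big].
\]
This is a convex function minus a $C^1$ function. We write $\partial W_i$ for the
subdifferential of the first minus the gradient of the second. Every
$\zeta\in\partial W_T(t)$ has the form $\zeta_j=\pi_{j+1}-\pi_j-\psi(t_j)$, where
$\pi_{T+1}=0$ and, for $1\le j\le T$,
\begin{equation}\label{pi}
0\le\pi_j\le K^2,\qquad\pi_j>0\Rightarrow t_j\le t_{j-1}-1,\qquad
\pi_j<K^2\Rightarrow t_j\ge t_{j-1}-1 .
\end{equation}
For any $i$, the coordinates of $\zeta\in\partial W_i(t)$ are bounded by $K^2+6K\le3K^2$.
Since $\psi$ is $2$-Lipschitz, we obtain
\begin{equation}\label{Wprop}
\|\zeta\|\le\Lambda:=3K^2\sqrt T,\qquad
W_i(t')\ge W_i(t)+\ip\zeta{t'-t}-\|t'-t\|^2\quad\text{for all }t'.
\end{equation}

\begin{lemma}\label{l:chain}
If $\zeta\in\partial W_T(t)$ and $\|t+\zeta\|\le K^{3/2}/3$, then $t_j>K$ for all $j$.
\end{lemma}
\begin{proof}
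Put $\xi=t+\zeta$. For $r\le3K$ we have $\psi(r)-r=|r-1|-1$. Hence
$\pi_{j+1}-\pi_j=\xi_j-1+|t_j-1|$ whenever $t_j\le3K$. Over any set of at most $2K$
indices, $\sum(|\xi_j|+1)\le\sqrt2K^2/3+2K<K^2$. Consequently, if $1\le r\le2K$,
$1\le l\le T-r+1$ and $t_l,\dots,t_{l+r-1}\le3K$, then
\begin{equation}\label{window}
\pi_{l+r}>\pi_l-K^2+\sum_{j=l}^{l+r-1}|t_j-1| .
\end{equation}

Suppose that $t_i\le K$ for some $i$. Choose $a\le i$ with $t_{a-1}\ge3K$ and
$t_a,\dots,t_i<3K$. We distinguish two cases.

{\bf Case I.} $\pi_l<K^2$ for all $a\le l\le i$. By \eqref{pi}, $t_{a+r}\ge3K-r-1$ for
$0\le r\le i-a$. So $i\ge a+2K-1$, and
\[
\sum_{j=a}^{a+2K-1}|t_j-1|\ge4K^2-3K\ge2K^2 .
\]
Now \eqref{window} gives $\pi_{a+2K}>K^2$, which is impossible.

{\bf Case II.} $\pi_l=K^2$ for some $a\le l\le i$. We use induction on $r=1,\dots,2K$. If
$t_l,\dots,t_{l+r-1}\le3K$, then \eqref{window} gives $\pi_{l+r}>0$. This forces
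$l+r\le T$ and $t_{l+r}\le t_{l+r-1}-1$, so the induction continues. It follows that
$|t_j-1|+|t_{j+K}-1|\ge K$ for $l\le j<l+K$. Now \eqref{window} gives $\pi_{l+2K}>K^2$,
which is again impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
Put
\[
N=\lfloor10^{-7}\bar\kappa S\rfloor,\quad K=\lceil4\bar\kappa\rceil,\quad
T=\Big\lfloor\frac{KS}{4\cdot10^6}\Big\rfloor,\quad c=\frac1{600},\quad
\eps_0=\frac{cK^{3/2}}{16},\quad R=24\Lambda^2 .
\]
Then $4\le K\le5\bar\kappa$, and $S\ge10^7$ gives $T\ge N+K$. We may assume that exactly
$N$ queries are made.

\smallskip{\bf Step 1: scaling.} For a convex $h$ put
$\hat h(x)=\delta\eps\,\eps_0^{-2}h(\eps_0x/\delta)$. Then
\[
\partial\hat h(x)=\frac\eps{\eps_0}\,\partial h\Big(\frac{\eps_0x}\delta\Big),\qquad
P^C_{\hat h}(s)=\frac\delta{\eps_0}\,P_h^{C/\nu}\Big(\frac{\eps_0s}\delta\Big).
\]
This transformation sends $\|\cdot\|^2/2$ to $\|\cdot\|^2/(2\nu)$ and multiplies gaps by
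$\delta\eps/\eps_0^2$. So it suffices to treat the case $\delta=\eps=\eps_0$, $\nu=1$,
$\Delta=S\eps_0^2$.

\smallskip{\bf Step 2: the instances.} Let
$\varrho(x)=\Pi x/(1+\|\Pi x\|^2/R^2)^{1/2}$, so that $\|\varrho(x)\|\le\min\{R,\|x\|\}$.
With $b=\Pi x/R$ and $\omega=(1+\|b\|^2)^{-1/2}$, the Jacobian of $\varrho$ is
$J(x)=\omega\Pi-\omega^3bb^\top$. Thus $J(0)=\Pi$ and $0\preceq J(x)\preceq\Pi$. The
derivative of $J$ with respect to $b$ has norm at most
$3\omega^3\|b\|+3\omega^5\|b\|^3\le3$, so $J$ is $(3/R)$-Lipschitz. Hence
\begin{equation}\label{rho}
\|\varrho(x')-\varrho(x)\|\le\|\Pi(x'-x)\|,\qquad
\|\varrho(x')-\varrho(x)-J(x)(x'-x)\|\le\frac3{2R}\|x'-x\|^2 .
\end{equation}
Let $U$ have orthonormal columns $u_1,\dots,u_T\in V$, and define
\[
t(x)=U^\top\varrho(x),\qquad G_i(x)=\frac{1+c}2\|x\|^2+c\,W_i(t(x)),\qquad G=G_T .
\]
Note that $G_i$ depends on $U$ only through $u_1,\dots,u_i$. By \eqref{Wprop} and
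\eqref{rho}, for $\zeta\in\partial W_i(t(x))$,
\[
G_i(x')\ge G_i(x)+\ip{(1+c)x+cJ(x)U\zeta}{x'-x}+(\tfrac12-2c)\|x'-x\|^2 .
\]
So every $G_i$ is $\frac12$-strongly convex. The chain rule for a finite convex function
composed with a $C^1$ map \cite[Theorem 10.6 and Exercise 8.8]{RW} gives
\begin{equation}\label{subG}
\partial G(x)=(1+c)x+cJ(x)U\,\partial W_T(t(x)).
\end{equation}

In setting (a) take $g=G$, and in setting (b) take $f=G^*$. Both functions are finite and
semi-algebraic. Since $W_T\circ t$ is bounded, $\Phi$ differs by a bounded function from
$\frac c2\|x\|^2$ in (a), and from $\frac c{2(1+c)}\|x\|^2$ in (b). So (A1) and (A2) hold.

The two settings have the same function $E$, up to the order of its arguments. Hence they
have the same gap. We have $E(0,0)=G(0)=cK^2(3K-1)$, which does not depend on $U$. From
$\|t(x)\|\le\|x\|$ and $\Psi(r)\le6K|r|$ we get, in (a),
\[
\Phi(x)\ge c\sum_{j=1}^T\big(\tfrac12t_j(x)^2-6K|t_j(x)|\big)\ge-18cK^2T .
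\]
Therefore $E(0,0)-\inf\Phi\le21cK^2T\le c^2K^3S/256=\Delta$.

\smallskip{\bf Step 3: nearly critical points.} We show that $x$ is not
$(\eps_0,\eps_0)$-critical if $|t_j(x)|\le1/4$ for at least $K$ indices $j$. Suppose that
it is. Then there are $p'$ and $y'\in\partial G(p')$ with
\[
\|p'-x\|\le3\eps_0,\qquad\|y'-p'\|\le4\eps_0 .
\]
Indeed, in the notation of Definition~\ref{d:crit}, we have $v=q$ in (a), and we take
$(p',y')=(p,y)$. In (b) we have $y=p$ and $q\in\partial G(v)$, and we take $(p',y')=(v,q)$.

By \eqref{subG}, some $\zeta\in\partial W_T(t(p'))$ satisfies
$\|p'+J(p')U\zeta\|\le K^{3/2}/4$. In particular $\|p'\|\le2\Lambda$. Now
\[
t(p')+\zeta=U^\top\big[p'+J(p')U\zeta\big]+U^\top\big[\varrho(p')-\Pi p'\big]
+U^\top\big[\Pi-J(p')\big]U\zeta .
\]
The norm of this vector is at most
\[
\frac{K^{3/2}}4+\frac{6\Lambda^2}R+\frac{6\Lambda^2}R=\frac{K^{3/2}}4+\frac12
\le\frac{K^{3/2}}3 .
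\]
By Lemma~\ref{l:chain}, $t_j(p')>K$ for all $j$. This gives
$3\eps_0\ge\|t(p')-t(x)\|\ge\sqrt K(K-1/4)$, which is false.

\smallskip{\bf Step 4: a query reveals one direction.} In both settings, a query amounts to
choosing a point $s$ and a matrix $Q\in\mathcal S_{++}$ with $Q\succeq L\Pi$, and learning
the minimizer of $G+\frac12\|\cdot-s\|_Q^2$ and the value of $G$ there. In (a) we have
$Q=C^{-1}$. In (b) we have $Q=C$, by \eqref{moreau}.

Draw $U$ uniformly at random, independently of the seed. Consider the \emph{modified run},
in which the $i$th query $(Q_i,s_i)$ is answered with $G_i$ in place of $G$. Let $\hat p_i$
be the minimizer of $G_{i-1}+\frac12\|\cdot-s_i\|^2_{Q_i}$ for $i\le N$, and let
$\hat p_{N+1}$ be the output of this run. Each $\hat p_i$ is a function of the seed and of
$u_1,\dots,u_{i-1}$. Given these, each $u_j$ with $j\ge i$ is uniform on the unit sphere of
a subspace of dimension $d-i+1$. So $\mathbb E\,t_j(\hat p_i)^2\le R^2/(d-T)$. By Markov's
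inequality, the event
\[
\mathcal A=\big\{|t_j(\hat p_i)|\le1/4\ \text{ for all }1\le i\le N+1,\ i\le j\le T\big\}
\]
fails with probability at most $16R^2T^2/(d-T)$. This is at most $1/4$, because
$R=216K^4T\le216T^5$ gives $T+64R^2T^2\le(4T)^{12}\le(\bar\kappa S)^{12}\le d$.

Assume that $\mathcal A$ occurs, and fix $i\le N$. Let
$Z=\{x:\|\Pi(x-\hat p_i)\|\le1/4\}$. By \eqref{rho}, $|t_j(x)|\le1/2$ for $x\in Z$ and
$j\ge i$. Hence
\[
G=G_i=G_{i-1}+cK^2(t_{i-1}-t_i-1)_+\quad\text{on }Z .
\]
The last term changes by at most $\sqrt2cK^2\|\Pi(x-x')\|$ between two points $x$ and $x'$.
Let $\Theta$ be either of the convex functions $G+\frac12\|\cdot-s_i\|^2_{Q_i}$ and
$G_i+\frac12\|\cdot-s_i\|^2_{Q_i}$. We use the strong convexity of $G_{i-1}$, the bound
$Q_i\succeq L\Pi$ and the minimality of $\hat p_i$. For $x$ on the boundary of $Z$ they
give
\[
\Theta(x)-\Theta(\hat p_i)\ge\Big(\frac14+\frac L2\Big)\frac1{16}-\frac{\sqrt2cK^2}4
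\ge\bar\kappa^2\Big(\frac1{64}-\frac{25\sqrt2}{2400}\Big)>0 .
\]
By convexity both functions attain their minimum in $Z$, where they coincide. So $G$ and
$G_i$ give the same answer to the $i$th query.

By induction on $i$, the true run equals the modified run on $\mathcal A$. Its output then
satisfies $|t_j|\le1/4$ for the $T-N\ge K$ indices $j>N$. By Step 3 it is not
$(\eps_0,\eps_0)$-critical. The success probability, averaged over $U$, is thus at most
$1/4$, and the same bound holds for some fixed $U$.
\end{proof}

\begin{corollary}\label{c:opt}
Let $S\ge10^7$. Suppose that each of $A^{-1}$ and $B$ has at least $(\kappa S)^{12}$
eigenvalues that are no smaller than a quarter of its largest one. Let $N^*$ be the least
number of queries to $g_A$ and $f_B$ with which a randomized algorithm finds a
$(\delta,\eps)$-critical point, with probability at least $1/2$, on every problem that
satisfies (A1), (A2) and $E(0,0)-\inf\Phi\le\Delta$. Then
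\[
\tfrac12\,10^{-7}\kappa S\le N^*\le17\kappa S .
\]
\end{corollary}
\begin{proof}
For the upper bound use Theorem~\ref{t:main} with $M=\lceil4\kappa S\rceil$, which takes at
most $4M$ queries. For the lower bound let $V$ be spanned by the corresponding
eigenvectors. Use Theorem~\ref{t:low}(a) with $L=\nu\|A^{-1}\|/4$ if $\kappa=\kappa_g$, and
Theorem~\ref{t:low}(b) with $L=\|B\|/(4\nu)$ otherwise. In both cases
$\kappa/2\le\bar\kappa\le\kappa$.
\end{proof}

\begin{remark}
The eigenvalue condition holds for all scalar matrices in high dimension. For the class of
metrics in \cite{TZ}, with eigenvalues in $[1/m,m]$, the worst case is $D_1=mI$ and
$D_2=I/m$. For $S\ge10^7$ the optimal dimension-free complexity over that class is
therefore
\[
\Theta\Big(\frac\Delta{\delta\eps}
\max\Big\{1,\sqrt{\frac{m\delta}{\lambda\eps}},\sqrt{\frac{m\mu\eps}\delta}\Big\}\Big)
\qquad\text{for all }\lambda,\mu>0,\ m\ge1 .
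\]
Under the hypotheses of Corollary~\ref{c:opt}, Theorem~\ref{t:low} also shows that both
counts in Remark~\ref{r:sep} have optimal order. With $L=0$ it shows that no choice of
metrics improves on order $S$.
\end{remark}

\section{Examples}\label{s:ex}
\begin{example}[The iteration \eqref{TZalg} has to be changed]\label{e:div}
The condition $\lambda\ge m^2\mu$ of \cite{TZ} implies $A\succeq B$. If $A\ne B$, then
$A^{-1}-B^{-1}$ has a negative eigenvalue. Take $g=a\|x\|^2$ and $f=\frac a2\|x\|^2$ with
$a>0$, so that (A1) and (A2) hold. Then $\Phi_{\lambda,\mu}$ is the quadratic form with
Hessian
\[
\Big(A+\frac1{2a}I\Big)^{-1}-\Big(B+\frac1aI\Big)^{-1}.
\]
For large $a$ this matrix has an eigenvalue $-\omega<0$, with an eigenvector $e$. Starting
from $x_0=x_1=e$, any $\alpha>0$ and $\theta_k\ge0$ in \eqref{TZalg} give $x_k=r_ke$ with
$r_{k+1}\ge(1+\alpha\omega)r_k$ for $k\ge1$. Thus the boundedness asserted in
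\cite[Theorems 3.4 and 3.7]{TZ} fails for every admissible $A\ne B$. The cause is the
inequality $\inf\Phi_{\lambda,\mu}\ge\inf\Phi$ in \cite[Lemma 3.2(ii)]{TZ}, which is valid
under the opposite order $A\preceq B$.

There is also a bias for every $A\neq B$. For any $y$ put $p=(A-B)y$, $b=y-2p$,
$g=\|x\|^2+\ip bx$ and $f=\frac12\|x\|^2+\ip bx$. Then $s=p+Ay=2p+By$ is stationary for
$\Phi_{\lambda,\mu}$, with proximal points $p$ and $2p$. These can be arbitrarily far from
$0$, the only critical point of $\Phi=\frac12\|x\|^2$. On both families of problems,
Algorithm 1 converges to $0$ by Theorem~\ref{t:conv}.
\end{example}

\begin{example}[Earlier methods need order $\kappa^2S$ iterations]\label{e:slow}
Let $n=1$, $D_1=D_2=1$ and $\mu\le\lambda\le\nu$, so that $\kappa^2=\nu/\lambda$. Take
$g=3\eps|x|$, $f=0$, $x_0=\Delta/(3\eps)$ and $z_0=0$. Every $(\delta,\eps)$-critical point
satisfies $|x|\le\delta$, and $|\nabla\Phi_{\lambda,\mu}|\le3\eps$ everywhere.

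The gradient methods of \cite{THP,SS} (with $\mu=\lambda$) and the method of \cite{TZ}
(with $x_1=x_0$) have step sizes at most $2\lambda$. The method of \cite{BB} with primal
step $\lambda$ is here the proximal point method. So each of them moves by at most
$6\lambda\eps$ per iteration, and needs at least
\[
\frac{\Delta/(3\eps)-\delta}{6\lambda\eps}=\frac{\kappa^2(S-3)}{18}
\]
iterations to reach such a point. Algorithm 1 needs at most $2\lceil4\kappa S\rceil$.
\end{example}

\section{Conclusion}
Two Moreau envelopes with unrelated parameters and metrics suffice to reach exact critical
points of a DC problem, at the same cost per iteration as the gradient method on their
difference. The dimension-free complexity is $\Theta(\kappa\Delta/(\delta\eps))$, and one
output of a restarted inertial method attains it for all accuracies at once. The lower
bound requires a high dimension and many nearly extreme eigenvalues, and its constants are
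not optimized. We have not determined the complexity in low dimension, nor whether the
simultaneous guarantee is possible without a known bound on the gap.

\begin{thebibliography}{99}\small
\bibitem{ABRS} H. Attouch, J. Bolte, P. Redont, A. Soubeyran, Proximal alternating
minimization and projection methods for nonconvex problems: an approach based on the
Kurdyka--\L ojasiewicz inequality, Math. Oper. Res. 35 (2010).
\bibitem{BB} S. Banert, R. I. Bo\c t, A general double-proximal gradient algorithm for d.c.
programming, Math. Program. 178 (2019).
\bibitem{BT} A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for
linear inverse problems, SIAM J. Imaging Sci. 2 (2009).
\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis, M. Shiota, Clarke subgradients of
stratifiable functions, SIAM J. Optim. 18 (2007).
\bibitem{CDHS0} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Accelerated methods for
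nonconvex optimization, SIAM J. Optim. 28 (2018).
\bibitem{CDHS1} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding
stationary points I, Math. Program. 184 (2020).
\bibitem{CDHS2} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding
stationary points II: first-order methods, Math. Program. 185 (2021).
\bibitem{CHLZ} B. Chen, S. He, Z. Li, S. Zhang, Maximum block improvement and polynomial
optimization, SIAM J. Optim. 22 (2012).
\bibitem{Gu} O. G\"uler, New proximal point algorithms for convex minimization, SIAM J.
Optim. 2 (1992).
\bibitem{HU} J.-B. Hiriart-Urruty, How to regularize a difference of convex functions,
J. Math. Anal. Appl. 162 (1991).
\bibitem{HQLY} Q. Hu, Q. Qi, Z. Lu, T. Yang, Single-loop stochastic algorithms for
difference of max-structured weakly convex functions, NeurIPS, 2024.
\bibitem{KZA} A. Kabgani, M. Zamani, M. Ahookhosh, Difference-of-convex optimization via
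inexact smoothing descent methods: difference of high-order Moreau envelopes,
arXiv:2606.30991 (2026).
\bibitem{LP} J. Li, S. Pan, Optimal oracle complexity for weakly convex optimization,
arXiv:2608.03246 (2026).
\bibitem{LM} P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear
operators, SIAM J. Numer. Anal. 16 (1979).
\bibitem{Mo} A. Moudafi, A regularization of DC optimization, Pure Appl. Funct. Anal. 8
(2023).
\bibitem{PLDMH} C. Paquette, H. Lin, D. Drusvyatskiy, J. Mairal, Z. Harchaoui, Catalyst for
gradient-based nonconvex optimization, AISTATS, 2018.
\bibitem{TA} T. Pham Dinh, H. A. Le Thi, Convex analysis approach to d.c. programming:
theory, algorithms and applications, Acta Math. Vietnam. 22 (1997).
\bibitem{RG} J. Renegar, B. Grimmer, A simple nearly optimal restart scheme for speeding up
first-order methods, Found. Comput. Math. 22 (2022).
\bibitem{RW} R. T. Rockafellar, R. J-B Wets, Variational Analysis, Springer, 1998.
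\bibitem{SS} K. Sun, X. A. Sun, Algorithms for difference-of-convex programs based on
difference-of-Moreau-envelopes smoothing, INFORMS J. Optim. 5 (2023); arXiv:2104.01470.
\bibitem{TZ} Y. Tang, S. Zhang, Approximation analysis for the minimization problem of
difference-of-convex functions with Moreau envelopes, arXiv:2402.13461 (2024).
\bibitem{THP} A. Themelis, B. Hermans, P. Patrinos, A new envelope function for nonsmooth DC
optimization, IEEE CDC, 2020; arXiv:2004.00083.
\bibitem{To} J. F. Toland, Duality in nonconvex optimization, J. Math. Anal. Appl. 66
(1978).
\bibitem{WS} B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite
objectives, NeurIPS, 2016.
\bibitem{ZG} D. Zhou, Q. Gu, Lower bounds for smooth nonconvex finite-sum optimization,
ICML, 2019.
\end{thebibliography}
\end{document}
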